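\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pp}{\Pi^\perp}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp sampling threshold for convex learning of convolutional image atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex atom-learning model of Chambolle, Holler and Pock is analyzed for inpainting from randomly selected pixels. It is shown that the stride $\eta$, which entered the model as a means of saving computation, determines how much data is needed. For images composed of $k<\eta^2$ large, incoherent atoms with independent coefficients and arbitrary overlap, a sharp transition occurs at the sampling rate $1-(1-k/\eta^2)^2$. Above this rate, the image is recovered with vanishing error when the atom domain is wide, and recovery is exact for identifiable atoms with orthonormal translates. Below it, the model fails for every weighting of its sparsity and rank penalties. At stride one it fails at every sampling rate below one.
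\end{abstract}

\section{Introduction}

Smoothness says little about the missing pixels of a texture. What makes their restoration possible is repetition, and convolutional dictionary models express this by writing an image as a sum of translates of a few atoms. When the atoms have to be learned from the damaged image itself, the problem is bilinear and recovery guarantees are hard to obtain.

Chambolle, Holler and Pock \cite{CHP} removed the bilinearity by lifting coefficients and atoms to a single tensor, which they penalize by a sum of an $\ell^{1,2}$ norm and a nuclear norm. They proved well-posedness and inpainted textures numerically from $20$--$30\%$ of the pixels, without addressing when the minimizer is the true image. One ingredient appears only in their implementation: to keep the tensor small, atoms are placed on a grid of spacing $\eta$, the stride. This suggests that $\eta=1$ is the ideal model and that larger strides are a compromise.

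The present work asks which fraction of the pixels the model needs, and how this depends on the stride. For $k$ atoms and $\kappa=\min\{1,k/\eta^2\}$, the answer is
\[ \theta_c=1-(1-\kappa)^2 . \]
Within the image model of Section \ref{sec:model}, this rate depends neither on the size and shape of the atoms nor on the sparsity of the coefficients. We establish it in two settings. If the atom domain is wider than the atoms, the relative reconstruction error tends to zero above $\theta_c$ for a small sparsity weight, and stays bounded away from zero below $\theta_c$ for all weights (Propositions \ref{p:wide} and \ref{p:widefail}). This covers random atoms. If the atom domain matches the atoms and their translates are orthonormal, the true tensor is the unique minimizer above $\theta_c$. Below $\theta_c$ it is not a minimizer for any weight, even without orthogonality of the translates (Propositions \ref{p:exact} and \ref{p:fail}). A rank constraint succeeds down to the rate $\kappa$ (Proposition \ref{p:rank}), so convexity costs exactly the factor $2-\kappa$.

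As for earlier work, convex methods for blind deconvolution \cite{ARR,Chi} place one factor in a known random subspace. The guarantees of \cite{Kuo} for short-and-sparse deconvolution are non-convex and use complete data, and those of \cite{NSH} for incomplete data concern non-convolutional dictionaries. Low-rank completion of the patch matrix \cite{CC} applies to sums of few sinusoids. The pure nuclear norm prior at stride one is the induced regularizer studied in \cite{JRG}. Without overlap, the nuclear norm model reduces to matrix completion, where order-optimal rates have recently been obtained \cite{Har,Yan}. These carry a logarithm of the image size and hence are uninformative at a fixed stride. The expression $\kappa(2-\kappa)$ itself is known for Gaussian measurements, as the limit of the thresholds for very tall matrices \cite{DGM} and for long blocks \cite{DJM}. That a sum of norms need not improve on the better summand was shown, up to constants, in \cite{Oymak}. We are not aware of an earlier sharp threshold for learning convolutional atoms from a pixel mask.

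\subsection{Outline of the paper}
Section \ref{sec:law} describes the model, the main idea and the assumptions. Section \ref{sec:masks} provides the probabilistic tools. The two settings are treated in Sections \ref{sec:wide} and \ref{sec:matched}, which can be read independently. An appendix verifies the assumptions for Gaussian atoms and for an explicit deterministic atom.

\section{A sampling law for image atoms}\label{sec:law}

Images are real functions on $\Omega=(\mathbb Z/N\mathbb Z)^2$. The atom domain is $\Sigma=\{0,\dots,n-1\}^2$, and functions on $\Sigma$ are extended by zero. The stride $\eta$ divides $n$ and $N$, and the admissible positions form the lattice $\Lambda=\eta\Omega$. We write
\[ m=\eta^2,\qquad T=|\Lambda|=N^2/m,\qquad R=n^2/m . \]
For a matrix $C\in\R^{\Lambda\times\Sigma}$, the lifted convolution is $KC=\sum_{t\in\Lambda}C(t,\cdot-t)$. Thus $(K^*v)(t,y)=v(t+y)$ and $KK^*=RI$. With $\|C\|_{1,2}$ the sum of the Euclidean norms of the rows and $\nu\in[0,1]$, set
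\[ \J_\nu(C)=\nu\|C\|_{1,2}+(1-\nu)\|C\|_*,\qquad N_\nu(u)=\min\{\J_\nu(C): KC=u\}. \]
Each pixel belongs to the mask $\omega$ independently with probability $\theta\in(0,1)$, and $D$ denotes multiplication by $1_\omega$. We study
\begin{equation}\label{P}\tag{P}
\min_C\ \J_\nu(C)\qquad\text{s.t. } DKC=Du .
\end{equation}
This is the texture-only inpainting model of \cite{CHP}, with periodic boundary conditions and without the optional moment constraints.

Unlabeled norms are Euclidean norms of images and coefficient arrays, or operator norms. Every image $w$ is represented by $K^*w/R$, and
\begin{equation}\label{e:lip}
\|K^*w/R\|_F=\|w\|/\sqrt R,\qquad \|K^*w/R\|_{1,2}\le\sqrt{T/R}\,\|w\|,\qquad \|K^*w/R\|_*\le\sqrt m\,\|w\|.
\end{equation}

\subsection{A multichannel perspective}
We first explain the threshold informally. Grouping the pixels into $\eta\times\eta$ cells turns the image into $m$ channels driven by $k$ sources, as in blind identification of oversampled channels \cite{TXK}. The translates of the atoms span a space $V$ of relative dimension $\kappa$. A dual certificate for the nuclear norm is an image supported in $\omega$ whose component in $V$ is prescribed, with variance one per dimension. The support constraint forces it to leak into $V^\perp$, and for the least-squares choice the variance of this leak is
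\begin{equation}\label{e:beta}
\beta=\frac{\kappa(1-\theta)}{(1-\kappa)(\theta-\kappa)} .
\end{equation}
The dual constraint tolerates variance one. For $\theta>\kappa$, the inequality $\beta<1$ is equivalent to $\theta>\theta_c$.

There are two main obstacles. A slightly shifted and cropped atom lies almost in $V$, so the dual constraint is nearly tight in many directions and the leak must be made exactly unbiased. For the converse, the $\ell^{1,2}$ term has to be shown useless even though the coefficients may be very sparse.

\subsection{The image model}\label{sec:model}
Let the atoms $p_1,\dots,p_k$, the columns of $P\in\R^{\Sigma\times k}$, be supported in $\{0,\dots,\ell-1\}^2$, where $\eta$ divides $\ell$. For coefficients $c\in\R^{\Lambda\times k}$, the true tensor and image are
\[ C^\dagger=cP^*,\qquad u=\Phi c:=K(cP^*). \]
Let $V$ be the range of $\Phi$, $\Pi$ the orthogonal projection onto $V$ and $\Pp=I-\Pi$. We use the polar decomposition $\Phi=X\Psi$, where $X=(\Phi\Phi^*)^{1/2}$ and $\Psi\Psi^*=\Pi$. The nonzero singular values of $\Phi$ are $s_1\ge s_2\ge\dots$, and $\bar s=T^{-1}\sum_js_j$. All these operators commute with lattice translations.

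We fix $k,\eta,\theta$ and some $\alpha>0$, and let $N\to\infty$ with $N^\alpha\le\ell\le n\le N^{1/7}$. The following is assumed throughout.
\begin{itemize}
\item[(A1)] \emph{Incoherence:} $\dim V=\kappa N^2$ and $|\Pi_{xy}-\kappa\delta_{xy}|\le N^{-\alpha}$ for all $x,y$.
\item[(A2)] \emph{Non-degeneracy:} $\|P\|_F=O(1)$, $s_1^2=O(\log N)$ and $\lim_{s\to0}\limsup_N T^{-1}\#\{j:s_j\le s\}=0$.
\item[(A3)] \emph{Coefficients:} the entries of $c$ are i.i.d.\ and independent of $\omega$, with mean zero, variance one and fourth moment $1/\rho$, where $\rho n^2/\log N\to\infty$.
\end{itemize}
Assumption (A3) admits dense coefficients, and also scaled random signs on a fraction $\rho$ of the positions, with $\rho$ as small as $n^{-2}\log^2N$. By (A2), $\bar s$ and $\|P\|_F$ are bounded above and away from zero. We write w.h.p.\ for ``with probability tending to one'', use $\lesssim$ for inequalities up to a constant independent of $N$, and set $\eps=n^3N^{-1}\log N$.

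\section{Random masks and the span of the atoms}\label{sec:masks}

\subsection{Alternating products}
For $\kappa<\theta$, define
\[ A=\frac{\Pi-\kappa I}{1-\kappa},\quad B=\frac D\theta-I,\quad S=-BA,\qquad a=\frac\kappa{1-\kappa},\quad b=\frac{1-\theta}\theta,\quad r=ab<1 . \]
Then $A=I$ on $V$ and $A=-aI$ on $V^\perp$. Moreover, $A^2=aI+(1-a)A$ and $B^2=bI+(b-1)B$. A \emph{mixed word} is an alternating product of $A$ and $B$ that contains both letters. Such products govern random subsets of frames \cite{HZG,Kun} and linearized message passing \cite{DB}. We need bounds for their entries and their means.

\begin{lem}\label{l:words}
Uniformly over mixed words $w$ of length $O(\log\log N)$,
\[ \|\E w\|+\E\max_{x,y}|w_{xy}|\le N^{-\alpha+o(1)} . \]
For $Y=y_0I+y_1A$ with fixed $y_0,y_1$ and $(i,j)\ne(0,0)$,
\begin{equation}\label{e:orth}
(S^i)^*YS^j=\delta_{ij}\,y_0\,b\,r^{j-1}A^2
\end{equation}
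up to a combination of mixed words of length $O(i+j)$ whose coefficients have total modulus $e^{O(i+j)}$.
\end{lem}
\begin{proof}
Let $M_j=A(BA)^j$, $d=\lceil\log N\rceil$, and let $\lambda_j$ be the largest $L^d$ norm of an entry of $M_0,\dots,M_j$. Write $\omega^z$ for the mask with pixel $z$ flipped, and let $U_j$ be the largest modulus of an entry of these matrices at $\omega$ or at any $\omega^z$. The law of $\omega^z$ has bounded density with respect to that of $\omega$, and at most $N^7$ entries are involved. Hence $\|U_j\|_{L^d}\lesssim\lambda_j$.

Let $w$ be an alternating word that starts with $A$ and has $j$ letters $B$, and write $w=M_iBw_i$ for $0\le i<j$. Telescoping gives
\begin{equation}\label{e:tel}
w(\omega)-w(\omega^z)=\pm\theta^{-1}\sum_{i<j}M_i(\omega^z)\,\e_z\e_z^*\,w_i(\omega),
\end{equation}
with the plus sign if $z\in\omega$. Applying $\E[B_{zz}f]=(1-\theta)\E[f(\omega\cup\{z\})-f(\omega\setminus\{z\})]$ to row $z$ of $w$, we get
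\[ \E[Bw]=b\sum_{i<j}\E\big[\diag\big((M_i(\omega^z)_{zz})_z\big)\,w_i\big]. \]
This vanishes for $j=0$ and has norm at most $e^{O(j)}\lambda_{j-1}$ otherwise. In particular, $\|\E M_j\|\le e^{O(j)}\lambda_{j-1}$ for $j\ge1$.

For any function $f$ of the mask, \cite[Theorem 2]{BBLM} gives
\[ \|f-\E f\|_{L^d}\lesssim\sqrt d\,\Big\|\Big(\sum_z|f(\omega)-f(\omega^z)|^2\Big)^{1/2}\Big\|_{L^d}. \]
For $f=(M_j)_{xy}$, the square root is at most $\theta^{-1}U_{j-1}\sum_i\|w_i\e_y\|\le e^{O(j)}U_{j-1}$ by \eqref{e:tel}. Thus $\lambda_j\le e^{O(j)}\sqrt d\,\lambda_{j-1}$. Since $\lambda_0\lesssim N^{-\alpha}$, we obtain $\lambda_j\le N^{-\alpha+o(1)}$ for $j=O(\log\log N)$. Every mixed word is some $M_j$, possibly with the diagonal factor $B$ on either side, so the first claim follows.

For \eqref{e:orth}, note that $S^*YS=y_0bA^2+y_0(b-1)ABA+y_1ABABA$. The last two terms remain mixed words, up to sign, when multiplied by powers of $S^*$ on the left and of $S$ on the right. We iterate with $A^2=aI+(1-a)A$ in place of $Y$. If $i\ne j$, the final term also consists of mixed words.
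\end{proof}

The next lemma shows that $V$ is sampled stably above the rate $\kappa$. Its last step uses regularized leverage scores, in the spirit of \cite{Cohen}.

\begin{lem}\label{l:stable}
If $\theta>\kappa$, there is $c_0>0$ such that the event
\[ \mathcal E=\big\{\|Dy\|^2\ge c_0\|y\|^2/\log N\ \text{ for all }y\in V\big\} \]
holds w.h.p.
\end{lem}
\begin{proof}
Write $\omega$ as the union of independent masks with rates $\theta_1>\kappa$ and $\theta_2>0$ and operators $D_1,D_2$. Form $B$, $S$ and $r$ from the first mask, and take $J$ minimal with $r^J\le\log^{-3}N$. By Lemma \ref{l:words}, w.h.p.\ $\|S^j\e_x\|^2\lesssim r^j$ for all $x$ and $j\le J$. The same then holds for $(S^j)^*=-AS^{j-1}B$. For $y\in V$ we have $(I-S)y=D_1y/\theta_1$, hence
\[ y=\theta_1^{-1}\sum_{j<J}S^jD_1y+S^Jy\qquad\text{and}\qquad y_x^2\lesssim\|D_1y\|^2+\|y\|^2\log^{-3}N . \]
Fix such a first mask and let $\lambda=\epsilon/\log N$. The random quadratic form $\|D_1y\|^2+\lambda\|D_2y\|^2$ on $V$ has mean $Q(y)=\|D_1y\|^2+\lambda\theta_2\|y\|^2$. It is a sum of independent nonnegative forms bounded by $O(\lambda)Q$, after splitting its deterministic part into small pieces. The constant does not depend on $\epsilon$ for large $N$.

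By the matrix Chernoff inequality \cite{Tropp}, a sum with mean $Q$ of independent forms between $0$ and $\lambda'Q$ dominates $Q/2$, except with probability at most $\dim V\cdot e^{-1/(8\lambda')}$. For small fixed $\epsilon$ we therefore get $2\|Dy\|^2\ge\lambda\theta_2\|y\|^2/2$ on $V$ w.h.p.
\end{proof}

\subsection{Certificates and invisible perturbations}
Let $\Eb$ denote expectation conditional on $\mathcal E$. Let $\Pi_\omega$ be the orthogonal projection onto the images that are supported in $\omega$ and orthogonal to $V$. We call a mask-dependent matrix \emph{regular} if its values at any two masks $\omega,\omega'$ in its domain differ by a matrix of rank $O(|\omega\triangle\omega'|)$. Regularity is preserved by a bounded number of sums, products, adjoints and inverses.

\begin{lem}\label{l:cert}
Let $\theta>\kappa$. Then $\Eb\Pi_\omega\succeq\big(\frac{\theta-\kappa}{1-\kappa}-o(1)\big)\Pp$. On $\mathcal E$ there is a regular matrix $L$ with $L=DL\Pi$, $\Pi L=\Pi$ and $\|L\|^2\lesssim\log N$, such that $\Gamma=\Eb LL^*$ commutes with lattice translations and, with $\beta$ as in \eqref{e:beta},
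\[ \Gamma\Pi=\Pi,\qquad \Gamma\preceq\Pi+(\beta+o(1))\Pp . \]
\end{lem}
\begin{proof}
Let $G$ be the inverse of $\Pi D\Pi$ on $V$, extended by zero, and let $L_0=DG$. Then $\Pi L_0=\Pi$, $\|L_0\|^2=\|G\|\lesssim\log N$ and $\Pi_\omega=D-DGD$. Take $J$ minimal with $r^J\le\log^{-3}N$. For a deterministic unit vector $z\perp V$, set
\[ g=\sum_{j=0}^JS^jz,\qquad \zeta=S^{J+1}z,\qquad y=\Pi g/\kappa,\qquad f=z-(I-A)g\in V^\perp . \]
The identity $(I-S)g=z-\zeta$ reads $f=\theta^{-1}DAg+\zeta$. Also $z-y=f-Ag/\kappa$. Consequently,
\[ D(z-y)=-\frac{\theta-\kappa}{\kappa}f+O(\|\zeta\|). \]
We apply $G$, which annihilates $f$, and use $\Pi_\omega z=D(z-L_0^*z)$. On $\mathcal E$, this gives
\[ L_0^*z=y+O(\|\zeta\|\log N),\qquad \Pi_\omega z=-\frac{\theta-\kappa}{\kappa}f+O(\|\zeta\|\log N). \]
By Lemma \ref{l:words}, uniformly in $z$, we have $\E\|\zeta\|^2\lesssim\log^{-3}N$, $\E\|g\|^2=O(1)$ and $\E g=z+o(1)$. Hence $\E y=o(1)$ and $\E f=-az+o(1)$. From \eqref{e:orth} with $Y=\Pi=\kappa I+(1-\kappa)A$,
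\[ \E\|y\|^2=\kappa^{-2}\sum_{j=1}^J\kappa\,b\,r^{j-1}a^2+o(1)=\frac{r}{(1-\kappa)(1-r)}+o(1)=\beta+o(1). \]
As second moments are bounded and $\mathcal E$ holds w.h.p., conditioning changes the means by $o(1)$ and increases the second moments by at most $o(1)$. This proves the claim on $\Pi_\omega$, as well as $\Eb\|L_0^*z\|^2\le\beta+o(1)$ and $\|\Eb\Pp L_0\|=o(1)$.

We remove the remaining bias by setting
\[ L=L_0-\Pi_\omega(\Eb\Pi_\omega)^{-1}\,\Eb\Pp L_0, \]
where the inverse is taken on $V^\perp$. The correction has norm $o(1)$, and $\Eb\Pp L=0$ holds exactly. Thus $\Gamma=\Pi+\Eb\Pp LL^*\Pp$, which gives the stated bounds. The construction and the event $\mathcal E$ respect lattice translations.
\end{proof}

\begin{lem}\label{l:H}
Let $\theta<\theta_c$. After possibly adding independent samples to the mask, there are a constant $\tau>0$ with $(1-\kappa)\tau<\kappa$ and a regular matrix $H$ such that, for large $N$,
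\[ DH=0,\qquad\|H\|=O(1),\qquad\|\E H-\Pi\|=o(1),\qquad \E H^*\Pp H\preceq\tau\Pi . \]
If $\kappa=1$, any $\tau>0$ may be taken.
\end{lem}
\begin{proof}
For $\kappa=1$, take $H=(I-D)/(1-\theta)$. Otherwise we may assume $\kappa<\theta<\theta_c$. For a fixed $J$, define $H$ by
\[ (1-\theta)H=(I-D)A\sum_{j=0}^JS^j\Pi=(1-\theta)\Pi+\big((1-\theta)A+\theta I\big)\sum_{j=1}^JS^j\Pi+\theta S^{J+1}\Pi . \]
On $V^\perp$, the factor $(1-\theta)A+\theta I$ equals $\theta(1-r)$. Lemma \ref{l:words} with $Y=\Pp=(1-\kappa)(I-A)$ gives $\E H=\Pi+o(1)$ and
\[ \E H^*\Pp H=\frac{1-\kappa}{b}\big((1-r)(1-r^J)+r^J\big)\Pi+o(1). \]
As $J\to\infty$, the scalar tends to $(\theta-\kappa)/(1-\theta)$, which is smaller than $\kappa/(1-\kappa)$ because $\beta>1$.
\end{proof}

Adding samples is harmless, since $DH=0$ then also holds for the original mask. The last tool replaces quadratic forms in $c$ by their expectations.

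\begin{lem}\label{l:conc}
Let $F$ be a regular $kT\times kT$ matrix with $\|F\|\le M$, defined on a set of masks of probability at least $1/2$. Conditional on this set, $T^{-1}\ip c{Fc}$ and $T^{-1}\tr F$ have the same mean and have variance $O(M^2/(\rho T))$.
\end{lem}
\begin{proof}
Given $\omega$, the form $\ip c{Fc}$ has mean $\tr F$ and variance at most $2\|F\|_F^2/\rho$. The function $\tr F$ is $O(M)$-Lipschitz for the Hamming distance, and it extends to all masks with the same constant. By the Efron--Stein inequality, the extension has variance $O(M^2T)$. Conditioning at most doubles this bound.
\end{proof}

In particular, $\|u\|^2=(\|P\|_F^2+o(1))T$ w.h.p. For $\theta>\kappa$, our certificate is
\[ v=T^{-1/2}L\Psi c,\qquad Z=K^*v . \]
The entry $(Z^*Z)_{yy'}=\sum_tv(t+y)v(t+y')$ is a form as in Lemma \ref{l:conc}, with $M\lesssim\log N$ and mean $\Gamma_{yy'}$. We sum the $n^4$ variances and use (A3). Writing $\Gamma_\Sigma$ for the principal submatrix on $\Sigma$, we obtain w.h.p.
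\begin{equation}\label{e:Z}
v=Dv,\qquad \Pi v=T^{-1/2}\Psi c,\qquad \|Z^*Z-\Gamma_\Sigma\|\le\eps .
\end{equation}

\section{The model with a wide atom domain}\label{sec:wide}

When $\Sigma$ is wider than the atoms, many tensors of the same rank represent $u$. The objects to recover are then the image and the space $V$. Let $\chi$ be the ratio of the largest to the smallest nonzero singular value of $\Phi$.

\begin{prop}[Recovery]\label{p:wide}
Let $\theta>\theta_c$ and $n\ge\chi^2\ell\log^2N$. W.h.p., for all $\nu\in[0,1/T]$, every minimizer $\hat C$ of \eqref{P} satisfies
\[ \|K\hat C-u\|\le n^3N^{-1/2}\|u\|\le N^{-1/14}\|u\| . \]
Moreover, its singular values $\sigma_i$ and right singular vectors $q_i$, the learned atoms, satisfy
\begin{equation}\label{e:atoms}
\sum_i\sigma_i\|\Pp q_i\|^2\lesssim\eps\sum_i\sigma_i .
\end{equation}
\end{prop}
\begin{proof}
Here $\kappa<1$, so $\Phi$ is injective. We first construct a cheap representation of $u$. Let $f$ consist of the first $J=\lceil4\chi^2\log N\rceil$ terms of the binomial series of $x^{-1/4}$ in powers of $1-x/s_1^2$. The coefficients are positive and decreasing, so the relative error on the spectrum of $\Phi^*\Phi$ is at most $(1-\chi^{-2})^J\le N^{-4}$.

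The atoms $p_i'=f(\Phi\Phi^*)p_i$ with coefficients $c'=f(\Phi^*\Phi)^{-1}c$ synthesize $u$. Since $\Phi\Phi^*$ only couples pixels at distance less than $\ell$, these atoms fit into $\Sigma$ after a lattice translation. This yields a tensor $C'$ with $KC'=u$. By Lemma \ref{l:conc}, w.h.p.\ $\ip c{(\Phi^*\Phi)^{1/2}c}=(1+O(\eps))\bar sT$. Also $\|P'\|_F^2=T^{-1}\sum_js_j^2f(s_j^2)^2=(1+O(\eps))\bar s$. With \eqref{e:Z}, we get
\[ \|C'\|_*\le\|P'\|_F\|c'\|=(1+O(\eps))\bar s\sqrt T,\qquad \ip vu=(1+O(\eps))\bar s\sqrt T . \]
Since $\|C'\|_{1,2}\le\sqrt T\|C'\|_*$ and $\nu\le1/T$, minimality gives $\|\hat C\|_*\le(1+O(\eps))\ip vu$. On the other hand, feasibility, \eqref{e:Z} and Lemma \ref{l:cert} give
\[ \ip vu=\ip Z{\hat C}\le\sum_i\sigma_i\|Zq_i\|\le\sum_i\sigma_i\Big(1+\eps-\frac{1-\beta-o(1)}2\|\Pp q_i\|^2\Big). \]
As $\beta<1$, this proves \eqref{e:atoms}.

Next, $\Pp q_i$ is within $N^{-4}$ of $(I-\Phi\Phi^*/s_1^2)^Jq_i$, which is supported in a square of side $2n$. Hence $\|\Pp q_i\|_1\le2n\|\Pp q_i\|+O(N^{-3})$. By Young's inequality, the Cauchy--Schwarz inequality and \eqref{e:atoms},
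\[ \|\Pp K\hat C\|\le\sum_i\sigma_i\|\Pp q_i\|_1\lesssim n\sqrt{\eps T}. \]
Finally, $D(\Pi K\hat C-u)=-D\Pp K\hat C$. Lemma \ref{l:stable} thus bounds the relative error by $O(n\sqrt{\eps\log N})=o(n^3N^{-1/2})$.
\end{proof}

For the converse, we construct one feasible tensor that improves on every representation of $u$ in both norms simultaneously.

\begin{prop}[Failure]\label{p:widefail}
Let $\theta<\theta_c$ and $n\ge\ell\log^2N$. There is $\delta_0>0$ such that w.h.p., for all $\nu\in[0,1]$, every minimizer $\hat C$ of \eqref{P} satisfies $\|K\hat C-u\|\ge\delta_0\|u\|$.
\end{prop}
\begin{proof}
\emph{Step 1: the cost of $u$.} We claim that w.h.p.
\begin{equation}\label{e:low}
N_0(u)\ge(\bar s-o(1))\sqrt T,\qquad N_1(u)\ge(1-o(1))\sqrt{T/R}\,\|u\| .
\end{equation}
For $v_0=T^{-1/2}\Psi c$, the argument for \eqref{e:Z} gives $\|K^*v_0\|^2\le1+\eps$, while $\ip{v_0}u=(\bar s+o(1))\sqrt T$. The first bound follows by duality.

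For the second, fix $\epsilon>0$, take a multiple $g\sim\epsilon n$ of $\eta$, and put $\mu=\|P\|_F^2/m$. For $t\in\Lambda$, let $Y_t$ be the sum of $u^2$ over $t+[0,g)^2$. Its mean is $g^2\mu$, and its variance is at most $2s_1^2g^2\mu/\rho=o(g^4)$. Call $t$ good if $Y_{t+gj}\le(1+\epsilon)g^2\mu$ for all $j\in\mathbb Z^2$ with $|j|_\infty\le n/g+2$. These are boundedly many conditions, so each $t$ is good with probability $1-o(1)$.

The function $\psi=mg^{-2}\sum_{t\text{ good}}1_{t+[0,g)^2}$ takes values in $[0,1]$, and $\E\ip{(1-\psi)u}u=o(T)$ by the Cauchy--Schwarz inequality. A translate of $\Sigma$ that meets the support of $\psi$ is covered by at most $(n/g+2)^2$ of the controlled squares. Hence all rows of $K^*(\psi u)$ have norm at most $(1+O(\epsilon))n\sqrt\mu$. By duality, w.h.p.\ $N_1(u)\ge(1-O(\epsilon))\|u\|^2/(n\sqrt\mu)$. Since $\|u\|=(1+o(1))N\sqrt\mu$ and $N/n=\sqrt{T/R}$, the claim follows.

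\emph{Step 2: a quadratic majorant.} Fix $\delta>0$ and let
\[ W=(X^2+\delta^2I)^{-1/2},\qquad \widetilde W=R^{-1}\sum_{t\in\Lambda}1_{t+\Sigma}\,W\,1_{t+\Sigma}. \]
We have $\|\widetilde W-W\|\to0$. Indeed, $W\mapsto\widetilde W$ is a linear contraction. By the binomial series and (A2), $W$ is approximated to any fixed accuracy by a polynomial $W'$ in $X^2$ of degree $O(\log N)$, hence of bandwidth $g'=O(\ell\log N)=o(n)$. In $W'-\widetilde{W'}=R^{-1}\sum_t1_{t+\Sigma}W'(1-1_{t+\Sigma})$, each term involves only pixels within distance $g'$ of the boundary of $t+\Sigma$. Each pixel occurs in $O(g'n)$ terms, so the norm is $O(g'/n)\|W'\|$.

Now $\|K^*w\|_*\le\|(K^*w)W_\Sigma^{1/2}\|_F\|W_\Sigma^{-1/2}\|_F$ and $\tr(W_\Sigma)^{-1}\le\tr(W^{-1})_\Sigma=(R/T)\tr W^{-1}$. Thus, for $\|w\|^2=O(T)$,
\begin{equation}\label{e:maj}
\frac{2}{\sqrt T}\|K^*w/R\|_*\le\frac1T\tr W^{-1}+\frac1T\ip w{Ww}+o(1).
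\end{equation}

\emph{Step 3: the competitor.} With $H,\tau$ from Lemma \ref{l:H}, set
\[ h=H\Psi c,\qquad w=u-(\delta/\tau)h,\qquad C'=K^*w/R . \]
Then $C'$ is feasible. Let $\vartheta=T^{-1}\sum_j\delta(s_j^2+\delta^2)^{-1/2}$. By (A2), $\limsup_N\vartheta\to0$ as $\delta\to0$. Since $W=\delta^{-1}I$ on $V^\perp$, Lemmas \ref{l:H} and \ref{l:conc} give, w.h.p.\ and up to terms $o(1)$,
\begin{align*}
T^{-1}\tr W^{-1}&\le\bar s+m(1-\kappa)\delta+\delta\vartheta, & T^{-1}\ip u{Wu}&\le\bar s,\\
T^{-1}\ip h{Wu}&=T^{-1}\tr WX\ge m\kappa-\vartheta, & T^{-1}\ip h{Wh}&\le\delta^{-1}(m\kappa\tau+O(\vartheta)).
\end{align*}
The right-hand side of \eqref{e:maj} is therefore at most
\[ 2\bar s+m\delta\Big(1-\kappa-\frac\kappa\tau+O(\vartheta)\Big)+o(1), \]
and $1-\kappa-\kappa/\tau<0$. Likewise, $\|w\|^2=\|u\|^2-(2\bar s\delta/\tau+O(\delta^2)+o(1))T$. Fix $\delta$ small. By \eqref{e:lip} and \eqref{e:low}, there is $\delta_1>0$ such that w.h.p.
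\[ \|C'\|_*\le(1-\delta_1)N_0(u),\qquad\|C'\|_{1,2}\le(1-\delta_1)N_1(u). \]

\emph{Step 4: conclusion.} Since $N_\nu\ge\nu N_1+(1-\nu)N_0$, we get $N_\nu(K\hat C)\le(1-\delta_1)N_\nu(u)$, and so $N_\nu(u-K\hat C)\ge\delta_1N_\nu(u)$. With $l_\nu=\nu\sqrt{T/R}+(1-\nu)\sqrt m$, we have $N_\nu\le l_\nu\|\cdot\|$ by \eqref{e:lip} and $N_\nu(u)\gtrsim l_\nu\|u\|$ by \eqref{e:low}, uniformly in $\nu$. The assertion follows.
\end{proof}

\begin{rem}[Random atoms]
By Lemma \ref{l:gauss}, Proposition \ref{p:widefail} applies to Gaussian atoms for all $k$ and $\eta$. This includes $\eta=1$, where $\theta_c=1$. Both propositions apply if $k\le\eta^2-2$ and $n\ge\ell^6$. For the stride $\eta=3$ of \cite{CHP} and $k=1,2,3$, the choice $n=\ell^2$ suffices, and the thresholds are $17/81$, $32/81$ and $5/9$.
\end{rem}

\section{The model with a matched atom domain}\label{sec:matched}

We now allow $n=\ell$ and ask for the tensor $C^\dagger$ itself, which determines atoms and coefficients up to an invertible $k\times k$ mixing. Identifiability is measured by
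\[ \gamma=\min\{\|\Pp q\|: q\in\R^\Sigma,\ P^*q=0,\ \|q\|=1\}. \]
Thus $\gamma>0$ means that the only elements of $V$ supported in $\Sigma$ are linear combinations of the atoms. The following proof uses \eqref{e:Z} as an inexact certificate in the sense of \cite{Gross}.

\begin{prop}[Exact recovery]\label{p:exact}
Assume $\Phi^*\Phi=I$ and $\gamma^3N\ge n^6$. If $\theta>\theta_c$, then w.h.p.\ $C^\dagger$ is the unique minimizer of \eqref{P} for all $\nu\in[0,1/T]$.
\end{prop}
\begin{proof}
Here $\Psi=\Phi$, $P^*P=I$ and $\eps\le\gamma^3n^{-3}\log N$. Put $\tilde c=T^{-1/2}c$. By \eqref{e:Z} and Lemma \ref{l:cert}, there is a constant $c_1>0$ with
\begin{equation}\label{e:dual}
ZP=\tilde c,\qquad Z^*\tilde c=\Gamma_\Sigma P+O(\eps)=P+O(\eps),\qquad \|Z(I-PP^*)\|\le1-c_1\gamma^2 .
\end{equation}
In particular, $U=\tilde c(\tilde c^*\tilde c)^{-1/2}$ equals $\tilde c+O(\eps)$. Let $DK\Delta=0$ and decompose
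\[ \Delta=eP^*+\tilde cQ^*+\Delta_\perp,\qquad P^*Q=0,\qquad\Delta_\perp=(I-UU^*)\Delta(I-PP^*). \]

We first control $\Delta$ by $\Delta_\perp$. The quadratic form $Q\mapsto\|\Pi_\omega K(\tilde cQ^*)\|^2$ has $(kn^2)^2$ coefficients, each covered by Lemma \ref{l:conc} with $M=1$. Its mean is $\sum_i\ip{q_i}{\Eb\Pi_\omega q_i}$, where $q_i$ are the columns of $Q$. W.h.p.\ it is within $\eps\|Q\|_F^2$ of this mean for all $Q$. Lemma \ref{l:cert} then gives
\begin{equation}\label{e:inj}
\|\Pi_\omega K(\tilde cQ^*)\|^2\gtrsim\gamma^2\|Q\|_F^2\qquad\text{whenever }P^*Q=0 .
\end{equation}
Since $\Pi_\omega K\Delta=0$, $\Pi_\omega\Phi=0$ and $\|K\|\le n$, we get $\|Q\|_F\lesssim n\gamma^{-1}\|\Delta_\perp\|_F$. Applying Lemma \ref{l:stable} to $D\Phi e=-DK(\tilde cQ^*+\Delta_\perp)$ bounds $e$, and altogether
\begin{equation}\label{e:cone}
\|\Delta\|_F\lesssim n^2\gamma^{-1}\sqrt{\log N}\,\|\Delta_\perp\|_* .
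\end{equation}

The subgradient inequality for the nuclear norm, $\ip Z\Delta=0$ and \eqref{e:dual} yield
\[ \|C^\dagger+\Delta\|_*-\|C^\dagger\|_*\ge\ip Ue+\|\Delta_\perp\|_*-\ip Z\Delta\ge c_1\gamma^2\|\Delta_\perp\|_*-O(\eps)\|\Delta\|_F . \]
The term $\nu\|\cdot\|_{1,2}$ changes by at most $\nu\sqrt T\|\Delta\|_F\le\eps\|\Delta\|_F$. By \eqref{e:cone}, $\eps\|\Delta\|_F=o(\gamma^2)\|\Delta_\perp\|_*$. Hence $\J_\nu(C^\dagger+\Delta)>\J_\nu(C^\dagger)$ unless $\Delta=0$.
\end{proof}

The converse holds for any size of the atom domain and does not need orthogonal translates. For $\delta>0$, let $P_\delta$ consist of the atoms restricted to $[0,(1-\delta)n)^2$.

\begin{prop}[Failure]\label{p:fail}
Assume $P^*P\to I$ and $\lim_{\delta\to0}\limsup_N\|P-P_\delta\|_F=0$. If $\theta<\theta_c$, there is $\delta_0>0$ such that w.h.p.\ some feasible $C'$ satisfies
\[ \J_\nu(C')\le(1-\delta_0)\J_\nu(C^\dagger)\qquad\text{for all }\nu\in[0,1]. \]
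\end{prop}
\begin{proof}
By H\"older's inequality, the entries of $c$ have first absolute moment at least $\sqrt\rho$. So w.h.p.\ $\|C^\dagger\|_*=(k+o(1))\sqrt T$ and $\|C^\dagger\|_{1,2}\gtrsim T\sqrt\rho$.

We will choose small constants $s$, $\lambda\le s$ and $\delta$, in this order. We write $o_s(1)$ for terms that vanish as $N\to\infty$ and then $s\to0$. Let $\Pi_s$ be the spectral projection of $X$ for $(s,\infty)$. With $y=\Psi c$, $h=Hy$ and the pseudoinverse $\Phi^+$, set
\[ e=c-\lambda\Phi^+\Pi_s(\tau y+h),\qquad w=\lambda\big(\tau\Pi_sy-(I-\Pi_s)h\big). \]
Then $\Phi e+w=u-\lambda h$, which agrees with $u$ on the mask. Put $k'=\kappa m$ and $\mu=T^{-1}\sum_{s_j>s}s_j^{-1}$. Lemmas \ref{l:H} and \ref{l:conc} and (A2) give w.h.p.
\[ \|e\|^2/T=k-2\lambda(1+\tau)\mu+O(\lambda^2/s^2)+o(1),\qquad \|w\|^2/T\le\lambda^2\big(k'\tau(1+\tau)+o_s(1)\big). \]
Since $T^{-1}\sum_js_j^2\to k$, H\"older's inequality gives $\mu^2\ge k'^3/k-o_s(1)$. Hence
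\[ \frac{\sqrt k\|e\|+\sqrt m\|w\|}{\sqrt T}\le k-\lambda\Big((1+\tau)\sqrt{k'^3/k}-\sqrt{mk'\tau(1+\tau)}-o_s(1)\Big)+O(\lambda^2/s^2)+o(1). \]
For $k<m$, the difference of the two main terms in the bracket is positive because $\kappa(1+\tau)>\tau$. For $k\ge m$, it is positive when $\tau$ is small. We can thus fix $s$ and $\lambda$ such that the left-hand side is at most $k-\delta_1$ for some $\delta_1>0$.

To make the $\ell^{1,2}$ norm small as well, we spread the representation over shifts. Let $\Lambda'$ consist of the lattice points in $[0,\delta n/2]^2$, and let $p_{\delta,i}$ be the columns of $P_\delta$. Define
\[ \bar C(t,x)=\frac1{|\Lambda'|}\sum_{t'\in\Lambda'}\sum_ie_i(t+t')\,p_{\delta,i}(x-t'),\qquad w'=K\big(e(P-P_\delta)^*\big). \]
Each shifted atom stays in $\Sigma$, so $K\bar C+w'=\Phi e$ and $\|\bar C\|_*\le\|P\|_F\|e\|$. Given the mask, $e$ is centered with covariance of norm $O(1)$. Therefore $\E\|\bar C\|_F^2\lesssim T/|\Lambda'|$, and Lemma \ref{l:conc} with $M\lesssim n^2$ gives $\|w'\|^2\lesssim(\|P-P_\delta\|_F^2+o(1))T$ w.h.p.

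The tensor $C'=\bar C+K^*(w+w')/R$ is feasible. By \eqref{e:lip}, $\|C'\|_*\le(k-\delta_1/2)\sqrt T$ for small fixed $\delta$. Moreover, $\E\|C'\|_{1,2}\le\sqrt T\,\E\|C'\|_F\lesssim T/n$, which is $o(T\sqrt\rho)$ by (A3). So w.h.p.\ $\|C'\|_{1,2}\le\frac12\|C^\dagger\|_{1,2}$.
\end{proof}

For rates between $\kappa$ and $\theta_c$, the data still determine $C^\dagger$, so the failure is caused by the relaxation.

\begin{prop}[Rank constraint]\label{p:rank}
Assume $\Phi^*\Phi=I$, $\gamma^3N\ge n^6$, and that the coefficients have a density. If $\theta>\kappa$, then w.h.p.\ $C^\dagger$ is the only feasible tensor of rank at most $k$. If $\theta<\kappa$, then w.h.p.\ it is not.
\end{prop}
\begin{proof}
For $\theta<\kappa$, w.h.p.\ $|\omega|<kT$, so $D\Phi$ has a kernel. Let $\theta>\kappa$ and write $\Phi_Qe=K(eQ^*)$. The argument for \eqref{e:inj}, applied to traces, shows that w.h.p.\ the mask lies in $\mathcal E$ and satisfies $\|\Pi_\omega\Phi_Q\|_F^2\gtrsim\gamma^2T\|Q'\|_F^2$ for all $Q\in\R^{\Sigma\times k}$, where $Q'=(I-PP^*)Q$. Fix such a mask. Since $\|\Pi_\omega\Phi_Q\|\le n\|Q'\|_F$, the rank of $\Pi_\omega\Phi_Q$ is $\gtrsim\gamma^2T/n^2$ whenever $Q'\ne0$, and hence exceeds $kn^2$.

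If $eQ^*$ is feasible, then $\Pi_\omega\Phi_Qe=0$ and $c=\Phi^*GD\Phi_Qe$, with $G$ as in the proof of Lemma \ref{l:cert}. The pairs $(Q,e)$ with $Q'\ne0$ and $\Pi_\omega\Phi_Qe=0$ form a semialgebraic set of dimension less than $kT$. The corresponding values of $c$ therefore form a null set. Almost surely, then, every feasible tensor of rank at most $k$ has the form $eP^*$, and $e=c$ by the definition of $\mathcal E$.
\end{proof}

\begin{rem}[Moment constraints]
If the true atoms have vanishing zeroth and first moments, Propositions \ref{p:wide} and \ref{p:exact} remain valid with the moment constraints of \cite{CHP}. The comparison tensors in their proofs are built from translates of the atoms and hence stay feasible.
\end{rem}

\section{Discussion}
For the images considered here, the ability of the convex model to fill in missing pixels comes from its stride. For $k\ll\eta^2$, it needs about two observed pixels per atom and admissible position, whether or not that position is used.

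The results are asymptotic, and the exponents relating $\ell$, $n$ and $N$ have not been optimized. Recovery is proved for small $\nu$, which identifies the best rate over all weights but not the threshold of each weight. For a matched atom domain and non-orthogonal translates, only the lower bound is proved. We have not treated images with a bounded number of active atoms per atom domain, where the sparsity term may help, nor the cartoon part and the semi-convex potential of \cite{CHP}. In view of Proposition \ref{p:rank}, it would be interesting to know how much of the gap between $\kappa$ and $\theta_c$ that potential closes.

\appendix
\section{Appendix: Admissible atoms}
We identify images with $\R^m$-valued functions on $\Lambda$. The Fourier transform then turns $\Phi$ into multiplication by an $m\times k$ matrix $\hat P(\xi)$ of trigonometric polynomials of degree less than $\ell$ in each variable.

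\begin{lem}\label{l:gauss}
Let the atoms have independent $\mathcal N(0,\ell^{-2})$ entries on $\{0,\dots,\ell-1\}^2$. After decreasing $\alpha$, w.h.p.\ they satisfy (A1), (A2) and the assumptions of Proposition \ref{p:fail}. If $k\le m-2$, then w.h.p.\ $\chi\le\ell^{2/(m-k-1)+o(1)}$.
\end{lem}
\begin{proof}
The statements on $P^*P$ and $P_\delta$ follow from the law of large numbers. A net argument and Bernstein's inequality for trigonometric polynomials show that w.h.p.\ $\sup_\xi\|\hat P(\xi)\|\lesssim\sqrt{\log N}$, and that $\hat P$ is $O(\ell\sqrt{\log N})$-Lipschitz.

For fixed $\xi$, the columns of $\hat P(\xi)$ are independent. Up to a phase, each has the form $a_1g_1+\mathrm ia_2g_2$, with independent real standard Gaussian vectors and $a_1^2\ge1/(2m)$. If $F$ is a complex orthogonal projection of rank $j$, then $\operatorname{Re}F\succeq F/2$ has $j$ eigenvalues of size at least $1/2$. Conditioning on $g_2$, a column thus lies within $s$ of a given subspace of codimension $j$ with probability $O(s^j)$. Considering the distance of each column from the span of the others, we get
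\[ \mathbb P\big(s_{\min}(\hat P(\xi))\le s\big)\lesssim s^{m-k+1}\qquad(k\le m). \]
For $k>m$, dropping columns gives the bound $O(s)$ for the $m$-th singular value. In particular, $\dim V=\kappa N^2$ almost surely. For $k\le m-2$, a union bound over a net of $O(\ell^2s^{-2}\log N)$ frequencies with $s=(\ell\log N)^{-2/(m-k-1)}$ gives the estimate for $\chi$.

The law of $\hat P$ is invariant under real orthogonal transformations of $\R^m$, so $\E\Pi=\kappa I$. Let $\Pi^{(s)}=X^2(X^2+s^2I)^{-1}$. Its symbol is an $s^{-1}$-Lipschitz function of $\hat P(\xi)$. By Parseval's identity, its entries are $s^{-1}$-Lipschitz functions of $P$. Gaussian concentration shows that w.h.p.\ all of them are within $O(\sqrt{\log N}/(s\ell))$ of their means. Since $\tr\Pi$ is constant, the small-ball bound then gives w.h.p.
\[ \frac1T\tr(\Pi-\Pi^{(s)})=\frac1T\sum_j\frac{s^2}{s_j^2+s^2}\lesssim s+\frac{\sqrt{\log N}}{s\ell}, \]
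and the mean of the left-hand side is $O(s)$. Fixed values of $s$ yield (A2). The left-hand side also bounds all entries of $\Pi-\Pi^{(s)}$, which is positive semi-definite and lattice invariant. Taking $s=\ell^{-1/2}$ gives $|\Pi_{xy}-\kappa\delta_{xy}|\lesssim\sqrt{\log N/\ell}$.
\end{proof}

For a deterministic example, let $F_0=G_0=1$ and
\[ F_{j+1}(z)=F_j(z^2)+zG_j(z^2),\qquad G_{j+1}(z)=F_j(z^2)-zG_j(z^2). \]
The coefficients $r_x=\pm1$ of $F_j$ form the Rudin--Shapiro sequence.

\begin{lem}
Let $\eta=2$, $k=1$, $\ell=n=2^{j+1}$, $N=n^{13}$ and $p(x_1,x_2)=r_{x_1}r_{x_2}/n$. Then (A1), (A2) and the assumptions on the atom in Propositions \ref{p:exact} and \ref{p:fail} hold. The threshold for exact recovery of this atom is therefore $7/16$.
\end{lem}
\begin{proof}
As $|p|=1/n$ on $\Sigma$, the condition on $P_\delta$ is clear. The operators $\Phi$, $\Pi$ and $\Pi_\Sigma$ are tensor squares, and $1-\gamma^2$ is the second eigenvalue of $\Pi_\Sigma$. It thus suffices to argue in one dimension, where the symbol is $(f,g)=(F_j,G_j)/\sqrt n$. The recursion gives $|f|^2+|g|^2=1$ on the unit circle, so $\Phi^*\Phi=I$.

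The entries of $\Pi$ are the coefficients of $|f|^2$, $|g|^2$ and $f\bar g$. By \cite{HJJ}, the non-constant coefficients of $|F_j|^2$ are $O(2^{0.9j})$. The even coefficients of $F_{j+1}\bar G_{j+1}$ are those of $|F_j|^2-|G_j|^2$. Each odd one is, up to sign, the difference of an even and an odd coefficient of $F_j\bar G_j$. By induction, all of them are $O(2^{0.9j})$, and (A1) follows.

To bound $\gamma$, let $V_j=(F_j,G_j)$. In the unit disc, $|V_{j+1}(z)|\ge|z|\,|V_j(z^2)|$, and $|V_j(z)|\ge1/2$ if $|z|\le1/3$ or $j=0$. Iterating until one of these cases occurs gives $|V_j|\ge1/18$. The same argument applies to the reversed polynomials. We use the corona theorem with bounds \cite[Chapter VIII]{Gar}: if $f,g$ are analytic with $\delta^2\le|f|^2+|g|^2\le1$ in the disc, there are analytic $a_1,a_2$ of size $O(\delta^{-4})$ with $a_1f+a_2g=1$. Here their size is $O(n^2)$.

Let $q$ be supported in $\{0,\dots,n-1\}$, with symbol $(q_0,q_1)$, and put $h=gq_0-fq_1$. Then $\|h\|_{L^2}=\|\Pp q\|$, and with the analytic function $\phi=a_1q_0+a_2q_1$,
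\[ (q_0,q_1)=(f,g)\phi+(a_2,-a_1)h . \]
Reversing all polynomials gives the same kind of representation with an anti-analytic $\phi'$. Hence $\|\phi-\phi'\|_{L^2}\lesssim n^2\|\Pp q\|$, and $\phi$ is within this distance of a constant. So the distance of $q$ from the span of the atom is $O(n^2\|\Pp q\|)$. This means $\gamma\gtrsim n^{-2}$, and $\gamma^3N\ge n^6$ for large $n$.
\end{proof}

\end{document}
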